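\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\renewcommand\Re{\operatorname{Re}}
\renewcommand\Im{\operatorname{Im}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Ab}{\breve{A}}
\newcommand{\diag}{\operatorname{diag}}

\title{Clock-Independent Stability of Feedback Interconnections:\\
A Converse Negative Imaginary Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The standard Lyapunov function for a feedback interconnection of negative
imaginary (NI) systems remains valid when the plant and the controller run on
separate clocks with arbitrary time-varying rates. We ask which other
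interconnections tolerate such clocks. Consider an internally stable loop of
two nonzero, strictly proper, single-input single-output systems. If the plant
is undamped, we show that the loop is stable for all clocks if and only if
both systems are NI, up to a common sign, and the DC loop gain is less than
one. The same criterion holds if the plant is NI and has at least one undamped
mode. When the criterion fails, a smooth periodic clock produces exponential
growth, apart from the degenerate case of a plant whose only pole is the
origin. We prove multivariable versions under nonresonance and irreducibility
conditions, and show that nonresonance cannot simply be omitted. For undamped
plants, under the same conditions, we also characterize the linear digital
controllers that give stability for every sampling sequence.
\end{abstract}

\section{Introduction}

Flexible structures with colocated force actuators and position sensors are
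commonly controlled using the theory of negative imaginary (NI) systems,
introduced in \citet{LP08,PL10}. For strictly proper systems, its main result
says that an NI plant $G(s)$ and a strictly negative imaginary (SNI)
controller $H(s)$ form an internally stable positive feedback loop exactly
when
\begin{equation}\label{dc}
\lambda_{\max}(G(0)H(0))<1 .
\end{equation}
Plant poles on the imaginary axis were admitted in \citet{XPL10}. The proof
for that case was repaired in \citet{GMP16} by means of the Lyapunov function
$x_1^TP_1x_1+x_2^TP_2x_2-2u^Ty$, where $y$ and $u$ are the outputs of the plant
and the controller. The cross term has a Hamiltonian interpretation
\citep{vdS11}, and more general coupling terms are studied in \citet{RvW26}.

In the calculation of \citet{GMP16}, the derivative of this function is a sum
of two nonpositive terms, one for each subsystem. The function therefore
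cannot increase if either subsystem is sped up, slowed down or paused. This
agrees with the description of such systems by counterclockwise input-output
curves in \citet{Ang06}, which makes no reference to speed. It suggests the
following question. \emph{If a loop is stable however its two subsystems are
clocked, must it be an NI loop?}

The closest converse results are those of \citet{KZL23}. They show that a
controller must be NI or SNI if it stabilizes every member of certain classes
of NI plants, and they construct the destabilizing plant from the controller.
In our question the plant is fixed and known exactly. For digital control,
\citet{SPV23} introduce a discrete-time NI property adapted to zero-order hold
sampling and use it to give sufficient conditions for stability. Conditions
for aperiodic sampling of general plants, such as those in
\citet{Bri13,SL26}, certify quadratic Lyapunov functions. In general one
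cannot expect such conditions to be necessary. A stable switched system need
not have a common quadratic Lyapunov function \citep{DM99}, and the stability
of desynchronized linear systems has no algebraic criterion \citep{Koz90}.

In this paper we show that undamped modes lead to an exact criterion. For an
internally stable loop of nonzero, strictly proper, scalar systems, the answer
to the question is yes if the plant is undamped, even though the plant is not
assumed to be NI. For an NI plant, the answer is yes precisely when the plant
has a pole on the imaginary axis (Corollary~\ref{siso}). These statements
follow from Theorem~\ref{main}, which covers multivariable loops under
nonresonance and irreducibility conditions. Theorem~\ref{digital} shows, for
undamped plants under the same conditions, that the property of \citet{SPV23}
is necessary for stability under arbitrary sampling, up to a change of sensor
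coordinates. Theorem~\ref{conv} extends the convergence result of
\citet{GMP16}, for strictly proper systems, to clock rates that are bounded
above and away from zero.

The idea of the necessity proofs is that an undamped mode of large amplitude
acts as a signal generator. By running the controller close to the zero
crossings of the mode, the clock can supply the controller with any chosen
input. If the NI inequality fails, some input returns more energy to the mode
than it takes out.

\section{Preliminaries}

All transfer function matrices are real-rational, strictly proper and of size
$m\times m$.

\begin{definition}[\citealp{LP08,XPL10}]
$G(s)$ is \emph{NI} if the following hold.
\begin{enumerate}
\item[1)] It has no pole at the origin or in $\Re s>0$.
\item[2)] $j(G(j\omega)-G(j\omega)^*)\ge0$ whenever $\omega>0$ and $j\omega$
is not a pole.
\item[3)] Each pole $j\nu$, $\nu>0$, is simple, and
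$K_\nu=\lim_{s\to j\nu}(s-j\nu)jG(s)$ is Hermitian and positive semidefinite.
\end{enumerate}
It is \emph{SNI} if it has no pole in $\Re s\ge0$ and the inequality in 2) is
strict.
\end{definition}

\begin{lemma}[\citealp{XPL10}]\label{nil}
A transfer function matrix with minimal realization $(A,B,C)$ is NI if and
only if $\det A\ne0$ and there is $P=P^T>0$ with $PA+A^TP\le0$ and
$B+AP^{-1}C^T=0$.
\end{lemma}

Let $(A_1,B_1,C_1)$ and $(A_2,B_2,C_2)$ be minimal realizations of $G(s)$ and
$H(s)$. The \emph{clocked loop} is
\begin{equation}\label{loop}
\begin{aligned}
\dot x_1&=a_1(t)(A_1x_1+B_1u), & y&=C_1x_1,\\
\dot x_2&=a_2(t)(A_2x_2+B_2y), & u&=C_2x_2,
\end{aligned}
\end{equation}
where the \emph{rates} $a_1,a_2\ge0$ are locally integrable. With
$x=(x_1,x_2)$, it reads $\dot x=(a_1E_1+a_2E_2)\Ab x$, where
\[
\Ab=\begin{bmatrix}A_1&B_1C_2\\B_2C_1&A_2\end{bmatrix},\qquad
E_1=\diag(I,0),\qquad E_2=\diag(0,I).
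\]
In the \emph{digital loop}, the plant runs with $a_1=1$, and $x_2$ is constant
except at sampling instants $t_1<t_2<\dots$, $t_k\to\infty$, where it jumps
according to
\begin{equation}\label{dloop}
x_2\mapsto x_2+A_2x_2+B_2y .
\end{equation}
This controller has transfer function $zH(z-1)$. Every causal rational digital
controller with a zero-order hold can be written in this way.

A \emph{plant step} is a matrix $e^{tE_1\Ab}$, $t\ge0$. A \emph{controller
step} is a matrix $e^{tE_2\Ab}$, $t\ge0$, for the clocked loop, and the matrix
$I+E_2\Ab$ for the digital loop. For either loop, $\mathcal S$ denotes the set
of finite products of steps.

A controller step fixes $x_1$ and has the form $x_2\mapsto Fx_2+Ly$. The pair
$(F,L)$ is controllable for the digital loop, and for the clocked loop when
$t>0$ is small. A \emph{controller cycle} is a finite sequence of these maps,
with freely chosen inputs $y$, that leads from $x_2=0$ to $x_2=0$. In sums over
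steps, $u$ is the value of $C_2x_2$ before the step and $\Delta u$ is its
increment.

\begin{definition}
The pair $(G,H)$ is \emph{irreducible} if the only subspaces
$\mathcal U,\mathcal Y\subset\R^m$ with $G(s)\mathcal U\subset\mathcal Y$ and
$H(s)\mathcal Y\subset\mathcal U$ for all large real $s$ are
$\mathcal U=\mathcal Y=\{0\}$ and $\mathcal U=\mathcal Y=\R^m$.
\end{definition}

This excludes redundant channels and cascades of smaller loops. For $m=1$ it
says only that $G\ne0$ and $H\ne0$.

\begin{lemma}\label{irr}
Let $(G,H)$ be irreducible and $\det\Ab\ne0$. Then:
\begin{enumerate}
\item[1)] $B_1,C_1,B_2,C_2$ have rank $m$;
\item[2)] $E_1\Ab$ and $E_2\Ab$ have no nontrivial common invariant subspace;
\item[3)] if no element of $\mathcal S$ has spectral radius greater than one,
then $\mathcal S$ is bounded.
\end{enumerate}
\end{lemma}

\begin{proof}
For 1), apply the definition to $(\mathcal U,\mathcal Y)=(\ker B_1,\{0\})$ and
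$(\R^m,\operatorname{im}C_1)$, and to the analogous pairs for $H$.

For 2), let $\mathcal X$ be a common invariant subspace. Then
$\Ab\mathcal X=\mathcal X$, so $E_i\mathcal X\subset\mathcal X$ and
$\mathcal X=\mathcal X_1\times\mathcal X_2$. Put
$\mathcal Y=C_1\mathcal X_1$ and $\mathcal U=C_2\mathcal X_2$. We have
$A_i\mathcal X_i\subset\mathcal X_i$, $B_1\mathcal U\subset\mathcal X_1$ and
$B_2\mathcal Y\subset\mathcal X_2$, so irreducibility applies to
$(\mathcal U,\mathcal Y)$. If both are zero, observability gives
$\mathcal X=\{0\}$. If both are $\R^m$, controllability shows that
$\mathcal X$ is the whole space.

For 3) we use a standard trace argument; see \citet{RR00}. The span
$\mathcal A$ of $\mathcal S$ is an algebra containing $E_1\Ab$ and $E_2\Ab$.
The matrices $X\in\mathcal A$ with $\operatorname{tr}(XY)=0$ for all
$Y\in\mathcal A$ are nilpotent and form an ideal. This ideal is therefore
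nilpotent, and the sum of the ranges of its elements is a proper invariant
subspace. By 2), the ideal is zero. Hence, if $Y_1,\dots,Y_d\in\mathcal S$ is a
basis of $\mathcal A$, the numbers $\operatorname{tr}(XY_i)$ are linear
coordinates on $\mathcal A$. They are bounded on $\mathcal S$, since $XY_i$ has
spectral radius at most one for $X\in\mathcal S$.
\end{proof}

A change of sensor coordinates replaces $(G,H)$ by $(MG,HM^{-1})$ and leaves
the loop unchanged, so a converse theorem has to allow for it.

\begin{definition}
$(G,H)$ is an \emph{NI pair} if \eqref{dc} holds and $MG$ and $HM^{-1}$ are NI
for some nonsingular real matrix $M$.
\end{definition}

When $A_i$ is nonsingular, write $\beta_i=-A_i^{-1}B_i$. By Lemma~\ref{nil},
$MG$ and $HM^{-1}$ are NI if and only if $A_1,A_2$ are nonsingular and there
are $P_1,P_2>0$ with
\begin{equation}\label{lmi}
P_iA_i+A_i^TP_i\le0\ \ (i=1,2),\qquad
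P_1\beta_1=C_1^TM^T,\qquad P_2\beta_2=C_2^TM .
\end{equation}
The corresponding Lyapunov function is
\begin{equation}\label{V}
V(x)=x_1^TP_1x_1+x_2^TP_2x_2-2u^TMy .
\end{equation}
Part 1) of the next lemma is the calculation of \citet{LP08,GMP16} with the
rates inserted. Part 2) shows that, for irreducible loops, no other quadratic
Lyapunov function works for all rates.

\begin{lemma}\label{lyap}
1) Let $P_1,P_2>0$ and $M$ satisfy \eqref{lmi}. Put $e_1=x_1-\beta_1u$ and
$e_2=x_2-\beta_2y$. Then, along \eqref{loop},
\begin{equation}\label{Vdot}
\dot V=\sum_{i=1}^2a_i\,e_i^T(P_iA_i+A_i^TP_i)e_i\le0 ,
\end{equation}
and $V$ is positive definite if and only if \eqref{dc} holds.

2) Let $(G,H)$ be irreducible and $\det\Ab\ne0$. Suppose that $Q\ge0$ is
nonzero and
\begin{equation}\label{common}
QE_i\Ab+\Ab^TE_iQ\le0,\qquad i=1,2 .
\end{equation}
Then $Q>0$, and $x^TQx$ has the form \eqref{V} for a unique triple
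$(P_1,P_2,M)$. This triple satisfies \eqref{lmi}, $M$ is nonsingular, and
$(G,H)$ is an NI pair.
\end{lemma}

\begin{proof}
1) The equation $P_1\beta_1=C_1^TM^T$ alone implies that $V-e_1^TP_1e_1$
depends only on $x_2$. Likewise, $V-e_2^TP_2e_2$ depends only on $x_1$. Since
$\dot x_i=a_iA_ie_i$, we obtain \eqref{Vdot}. Put $X=C_2^TMC_1$. By a Schur
complement, $V$ is positive definite if and only if
$\lambda_{\max}(P_1^{-1}X^TP_2^{-1}X)<1$. This matrix has the same nonzero
eigenvalues as
\[
G(0)H(0)=C_1P_1^{-1}C_1^TM^T\,C_2P_2^{-1}C_2^TM .
\]

2) If $Qx=0$, the semidefinite forms in \eqref{common} vanish at $x$, so
$QE_i\Ab x=0$. Thus $\ker Q$ is a common invariant subspace, and $Q>0$ by
Lemma~\ref{irr}. Put $Z=\Ab Q^{-1}$. Then $E_iZ+Z^TE_i\le0$. Each of these two
matrices has a zero diagonal block, so its off-diagonal blocks vanish. Hence
$Z=\diag(Z_1,Z_2)$, with $Z_i$ nonsingular and $Z_i+Z_i^T\le0$. Writing
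$Q=\left[\begin{smallmatrix}P_1&-X^T\\-X&P_2\end{smallmatrix}\right]$, the
equation $\Ab=ZQ$ becomes
\[
A_i=Z_iP_i,\qquad B_1C_2=-Z_1X^T,\qquad B_2C_1=-Z_2X .
\]
So $X$ has rank $m$, vanishes on $\ker C_1$, and has its range in
$\operatorname{im}C_2^T$. Therefore $X=C_2^TMC_1$ for a unique $M$, which is
nonsingular. Cancelling the surjective factors $C_2$ and $C_1$ gives
\eqref{lmi}, and part 1) gives \eqref{dc}.
\end{proof}

The next lemma is the required supply construction of \citet{Wil72}.

\begin{lemma}\label{stor}
Let $M$ be a real matrix such that $\sum\Delta u^TMy\ge0$ for every controller
cycle. Then there is a symmetric matrix $P_2$ such that every controller step,
with any input $y$, increases $x_2^TP_2x_2$ by at most $2\Delta u^TMy$.
\end{lemma}

\begin{proof}
Consider the vector space of past inputs $y$ with bounded support, applied
from the zero state. These are step functions for the clocked loop and
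sequences for the digital loop. The supply $\sigma=2\sum\Delta u^TMy$ is a
quadratic form on this space. Let $S(\xi)$ be its infimum over the inputs that
end at $x_2=\xi$. It is finite, because $\xi$ can be reached, and one fixed
return path completes every such input to a cycle. Appending a step shows that
$S$ satisfies the required inequality. Finally, choose an input $y_\xi$ that
reaches $\xi$ and depends linearly on $\xi$. Then
\[
S(\xi)=\sigma(y_\xi)-\sup_{y\text{ a cycle}}\{2\sigma(y_\xi,y)-\sigma(y)\}.
\]
The supremum is the squared dual norm of $\sigma(y_\xi,\cdot)$ for the
semi-inner product $\sigma$ on cycles. Hence $S$ is a quadratic form.
\end{proof}

We now specify the modes that will serve as signal generators.

\begin{definition}\label{nonres}
$G$ is \emph{nonresonant} if $A_1$ has eigenvalues $j\omega_1,\dots,j\omega_m$,
with $\omega_k>0$ linearly independent over $\mathbb Q$, such that:
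\begin{enumerate}
\item[1)] the eigenspace of $j\omega_k$ is spanned by a single vector
$\phi_k$, and the vectors $c_k=C_1\phi_k$ are real and form a basis of $\R^m$;
\item[2)] if $j\nu\ne j\nu'$ are imaginary eigenvalues of $A_1$ other than the
$\pm j\omega_k$, then $\nu-\nu'\notin2\Lambda$, where
$\Lambda=\mathbb Z\omega_1+\dots+\mathbb Z\omega_m$.
\end{enumerate}
\end{definition}

For $m=1$, \emph{every} plant with a nonzero pole on the imaginary axis is
nonresonant, even if its frequencies are commensurate. Indeed, take $\omega_1$
to be the largest such frequency. Then 1) follows from observability and
scaling of $\phi_1$, and 2) follows from $|\nu-\nu'|<2\omega_1$. For general
$m$, a plant $\sum_k c_kb_k^T/(s^2+\omega_k^2)$ with nonzero real vectors
$b_k,c_k$ is nonresonant if its frequencies are rationally independent and the
$c_k$ span $\R^m$.

The following lemma is the main step. It applies to both loops.

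\begin{lemma}\label{pump}
Let $(G,H)$ be irreducible, $G$ nonresonant, $\det\Ab\ne0$ and $\mathcal S$
bounded. Then $A_1$ is nonsingular, and in suitable coordinates
$A_1=\diag(A_o,A_d)$, with $A_o$ skew-symmetric and $A_d$ Hurwitz or absent.
Partition $\beta_1$ and $C_1$ accordingly and put $G_d(0)=C_d\beta_d$. There
are real matrices $M$ and $P_o=P_o^T$ such that:
\begin{enumerate}
\item[1)] $P_oA_o=A_oP_o$ and $P_o\beta_o=C_o^TM^T$;
\item[2)] $P_o$ acts as a positive scalar on the eigenspace of some
$j\omega_k$;
\item[3)] $\sum\Delta u^TM(y-G_d(0)u)\ge0$ for every controller cycle.
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose $l^TA_1=0$ with $l\ne0$. Then $l^TB_1C_2\ne0$, since $\det\Ab\ne0$.
During a plant step, $l^Tx_1$ changes at the constant rate $l^TB_1C_2x_2$,
which contradicts boundedness. So $A_1$ is nonsingular. Its block form follows
from the boundedness of $e^{A_1t}$, $t\ge0$.

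\emph{Step 1: coordinates.}
We use the state $(e_1,x_2)$, where $e_1=x_1-\beta_1u$. A plant step multiplies
$e_1$ by $e^{A_1t}$, and a controller step subtracts $\beta_1\Delta u$ from it.
Write $e_1=(z,\eta,e_d)$. Here $z\in\mathbb C^m$ represents the component
$\sum_k\Re(z_k\phi_k)$, the vector $\eta$ contains the other undamped modes,
and $e_d$ contains the damped modes. Let $b_k^T$, with $b_k\in\mathbb C^m$, and
$\beta'$ be the $z_k$- and $\eta$-components of $\beta_1$. Let $C'$ be the
$\eta$-block of $C_1$. Then
\[
y=\sum_kc_k\Re z_k+C'\eta+C_de_d+G(0)u .
\]

The closure $\T$ of $\{e^{A_ot}:t\in\R\}$ is a torus. Each $g\in\T$ is a limit
of $e^{A_ot_n}$ with $t_n\to\infty$. Hence the bounded semigroup
$\overline{\mathcal S}$ contains the map that applies $g$ to $(z,\eta)$, sets
$e_d=0$ and fixes $x_2$. We apply this map with $g=I$ after every controller
step, and omit $e_d$ from now on.

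Let $\chi_\nu(g)$ be the scalar by which $g\in\T$ acts on the eigenspace of
$j\nu$, and let $\Pi_\nu$ be the orthogonal projection onto that eigenspace.
By Kronecker's theorem, $g\mapsto(\chi_{\omega_k}(g))_k$ maps $\T$ onto the
$m$-torus. Choosing a right inverse on the Lie algebras gives a smooth map
$\gamma:\R^m\to\T$, with $\gamma(0)=I$, such that $\gamma(\theta)$ multiplies
$z_k$ by $e^{j\theta_k}$. Define
\[
\T_0=\{g\in\T:\chi_{\omega_k}(g)=\pm1\text{ for all }k\}.
\]
By duality for compact abelian groups, $\chi_\nu=\chi_{\nu'}$ on $\T_0$ if and
only if $\nu-\nu'\in2\Lambda$, and $\chi_\nu=1$ on $\T_0$ if and only if
$\nu\in2\Lambda$. If $j\nu$ belongs to the $\eta$-block, then
Definition~\ref{nonres} with $\nu'=-\nu$ gives $\nu\notin\Lambda$. Therefore
$\chi_{\omega_1},\dots,\chi_{\omega_m}$ and the characters $\chi_\nu$ of the
$\eta$-block are pairwise distinct and nontrivial on $\T_0$.

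\emph{Step 2: a model for large amplitudes.}
The model has state $(r,\eta,x_2)$, with $r\in\R^m$, and two kinds of moves. A
\emph{turn} by $g\in\T_0$ is
\[
r_k\mapsto\chi_{\omega_k}(g)r_k,\qquad \eta\mapsto g\eta .
\]
An \emph{update}, with any controller step $(F,L)$ and a freely chosen $y$, is
\[
x_2\mapsto Fx_2+Ly,\qquad r_k\mapsto r_k-\Im b_k^T\Delta u,\qquad
\eta\mapsto\eta-\beta'\Delta u .
\]
For an update, define $v\in\R^m$ from the values before the move by
\begin{equation}\label{v}
\sum_kc_kv_k=y-C'\eta-G(0)u .
\end{equation}
Note that $v$, $\eta$ and $x_2$ do not depend on $r$.

Fix a finite list of moves, and let the inputs and the initial $(\eta,x_2)$
range over a bounded set. Start the true loop at the same $(\eta,x_2)$, with
$z=jr$ and $\min_k|r_k|\ge R$, where $R$ is large. Carry out each turn by
applying $g$. Carry out each update by first applying $\gamma(\theta)$, with
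the smallest angles that make $\Re z$ equal to the model value $v$, and then
applying the controller step. At the end, use one more $\gamma(\theta)$ to make
$\Re z=0$. All these maps lie in $\overline{\mathcal S}$.

By induction over the moves, $\Re z$, $\eta$ and $x_2$ are $O(1)$. So each
$\theta$ is $O(1/R)$, and $\gamma(\theta)$ changes $\eta$ by $O(1/R)$. It also
changes $\Im z_k=\pm(|z_k|^2-(\Re z_k)^2)^{1/2}$ by $O(1/R)$. Consequently,
\begin{equation}\label{shadow}
(\Im z,\eta,x_2)_{\rm true}=(r,\eta,x_2)_{\rm model}+O(1/R)
\end{equation}
throughout the list, uniformly in the initial data and the inputs.

\emph{Step 3: translations.}
For $g\in\T_0$ and $w\in\R^m$, the \emph{kick} $(g,w)$ is the following list
of moves, started at $x_2=0$. Turn by $g$, steer $x_2$ to a state with $u=w$,
turn by $g^{-1}$, and steer $x_2$ back to zero. By controllability and
Lemma~\ref{irr}, the steering can be done by a fixed list of controller steps
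with inputs linear in $w$. The kick translates the model state:
\[
r_k\mapsto r_k+(1-\chi_{\omega_k}(g))\Im b_k^Tw,\qquad
\eta\mapsto\eta+(I-g^{-1})\beta'w .
\]
Multiply this translation vector by minus one of the characters listed at the
end of Step 1, and average over $\T_0$. By orthogonality of characters,
$\chi_\nu$ gives $(0,\Pi_\nu\beta'w)$, and $\chi_{\omega_k}$ gives
$((\Im b_k^Tw)\mathbf e_k,0)$, where $\mathbf e_k$ is the $k$th unit vector.
Since the plant is controllable, $\Pi_\nu\beta'$ maps $\mathbb C^m$ onto the
eigenspace of $j\nu$. So the span of the translations contains every
$(0,\eta)$, and it contains $(\mathbf e_k,0)$ if $\Im b_k\ne0$. As the
translations are linear in $w$, every real vector in this span is produced by
finitely many kicks.

\emph{Step 4: each $b_k$ is real.}
No element of $\overline{\mathcal S}$ increases the norm
$\sup_{\Phi\in\overline{\mathcal S}}|\Phi x|$. Let $f(r)$ be its value at
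$z=jr$, $\eta=0$, $x_2=0$. Suppose $\Im b_k\ne0$, and let $r$ have positive
entries. Step 3 and \eqref{shadow} give
\[
f(Rr+\mathbf e_k)\le f(Rr)+O(1/R) .
\]
Letting $R\to\infty$, the right derivative of the norm $f$ at $r$ in the
direction $\mathbf e_k$ is nonpositive. This holds for every positive $r$, so
the convex function $t\mapsto f(r+t\mathbf e_k)$ is nonincreasing on
$[0,\infty)$. That is impossible for a norm.

\emph{Step 5: no cycle feeds all the modes.}
Since $b_k$ is real, the true execution of an update changes $|z_k|^2$ by
\[
\Gamma_k=(v_k-b_k^T\Delta u)^2-v_k^2 ,
\]
up to an error $O(1/R)$. Elements of $\T$ do not change $|z_k|$. The
\emph{gain} of a list of moves is the sum of the vectors $(\Gamma_k)_k$ over
its updates. A \emph{model cycle} is a list that takes $(\eta,x_2)$ from zero
to zero.

Suppose that some model cycle has all components of its gain at least
$3\delta>0$. By Step 3, there is a fixed list of moves, with inputs linear in
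the initial $(\eta,x_2)$, that brings $(\eta,x_2)$ to zero: first steer $x_2$ to
zero, and then use multiples of kicks whose translations form a basis. Its gain
is quadratic in the initial state. So there is $\varepsilon>0$ such that, for
$|(\eta,x_2)|\le\varepsilon$, this list followed by the cycle has all
components of its gain at least $2\delta$. By \eqref{shadow}, for $R$ large,
every state in the set
\[
\Re z=0,\qquad\min_k|z_k|\ge R,\qquad|(\eta,x_2)|\le\varepsilon
\]
is mapped by some element of $\overline{\mathcal S}$ into the same set, with
each $|z_k|^2$ increased by at least $\delta$. Repeating this contradicts
boundedness.

The gains of model cycles form a convex cone, since cycles can be concatenated
and their inputs scaled. This is the device behind the lossless S-procedure of
\citet{MT93}. The cone misses the open positive orthant. Hence there are
$p_k\ge0$, not all zero, such that the $p$-weighted gain of every model cycle
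is nonpositive. Define $M$ by $Mc_k=p_kb_k$.

Put $q_k=v_k+b_k^Tu$. Then $\Gamma_k$ equals $-2q_kb_k^T\Delta u$ plus the
increment of $(b_k^Tu)^2$, and these increments sum to zero over a cycle. Also,
\eqref{v} and $G(0)=\sum_kc_kb_k^T+C'\beta'+G_d(0)$ give
$\sum_kc_kq_k=y-C'(\eta+\beta'u)-G_d(0)u$. Thus every model cycle satisfies
\begin{equation}\label{cyc}
\sum\Delta u^TM\bigl(y-C'(\eta+\beta'u)-G_d(0)u\bigr)\ge0 .
\end{equation}
Updates preserve $\eta+\beta'u$. A controller cycle is therefore a model cycle
on which $\eta+\beta'u=0$, and 3) follows.

\emph{Step 6: the other undamped modes.}
Consider the kick $(g,w)$ started at $\eta_0$, and put
\[
\tau=(I-g^{-1})\beta'w,\qquad \ell=(I-g^T)C'^TM^Tw .
\]
In its first half, $\eta+\beta'u=g\eta_0$ and $\sum\Delta u=w$. In its second
half, $\eta+\beta'u=\eta_0+\tau$ and $\sum\Delta u=-w$. Its contribution to
\eqref{cyc} is therefore $\ell^T\eta_0$ plus a term independent of $\eta_0$.

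Take two kicks, with vectors $(\tau_1,\ell_1)$ and $(\tau_2,\ell_2)$. Apply
$(g_1,w_1)$, $(g_2,w_2)$, $(g_1,-w_1)$ and $(g_2,-w_2)$ in this order, each $n$
times in succession. This is a model cycle, and its sum in \eqref{cyc} is
\[
n^2(\ell_2^T\tau_1-\ell_1^T\tau_2)+O(n).
\]
Letting $n\to\infty$, and then exchanging the two kicks, we obtain
$\ell_2^T\tau_1=\ell_1^T\tau_2$. Since the vectors $\tau$ span the
$\eta$-space, every linear relation among them also holds among the
corresponding vectors $\ell$. So there is a matrix $P'$ with $P'\tau=\ell$ for
every kick, and it is symmetric. As $g^T=g^{-1}$, this says
\[
P'(I-g^{-1})\beta'=(I-g^{-1})C'^TM^T,\qquad g\in\T_0 .
\]
Averaging against $\chi_\nu$ gives $P'\Pi_\nu\beta'=\Pi_\nu C'^TM^T$. Since
$\Pi_\nu\beta'$ is onto the eigenspace, $P'$ leaves each eigenspace invariant.
Summing over $\nu$ gives $P'\beta'=C'^TM^T$. In the coordinates
$(\Re z_1,\Im z_1,\dots,\Re z_m,\Im z_m,\eta)$, the matrix
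$P_o=\diag(p_1I_2,\dots,p_mI_2,P')$ now satisfies 1) and 2).
\end{proof}

\section{Main results}

We first characterize stability under arbitrary clocks. No assumption is made
on the order or the poles of the controller.

\begin{theorem}\label{main}
Assume that $\Ab$ is Hurwitz, $(G,H)$ is irreducible and $G$ is nonresonant.
Assume also one of the following:
\begin{enumerate}
\item[(U)] all poles of $G$ lie on the imaginary axis;
\item[(N)] $G$ is NI, and the only real matrices $M$ that make $MK_\nu$
Hermitian at every pole $j\nu$, $\nu>0$, are the multiples of $I$.
\end{enumerate}
Then the following statements about the loop \eqref{loop} are equivalent.
\begin{enumerate}
\item[(a)] $(G,H)$ is an NI pair.
\item[(b)] The linear matrix inequalities \eqref{common} have a solution $Q>0$.
\item[(c)] There is a constant $c$ such that $|x(t)|\le c|x(0)|$ for all
rates, all solutions and all $t\ge0$.
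\item[(d)] With $a_1=1$, no smooth, positive, periodic rate $a_2$ gives an
exponentially growing solution.
\end{enumerate}
In case (N), they hold if and only if $H$ itself is NI and \eqref{dc} holds.
\end{theorem}

The condition on the residues in (N) is an irreducibility condition on the
undamped modes, and it is automatic for $m=1$. It also holds if $m+1$ of the
residues have rank one, with real mode shapes of which any $m$ are linearly
independent, since each of these shapes must then be an eigenvector of $M$.

\begin{proof}
Lemma~\ref{lyap} gives (a)$\Rightarrow$(b), and
(b)$\Rightarrow$(c)$\Rightarrow$(d) is immediate.

Assume (d). Each element of $\mathcal S$ is the transition matrix of
\eqref{loop} over an interval $[0,T]$, for rates with values in $\{0,1\}$.
Approximate these rates in $L^1(0,T)$ by smooth, positive, $T$-periodic ones.
The transition matrices converge. Using $\int a_1\,dt$ as the time variable
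reduces each approximating system to one with $a_1=1$ and with $a_2$ smooth,
positive and periodic. By (d) and continuity of the spectral radius, no
element of $\mathcal S$ has spectral radius greater than one. So $\mathcal S$
is bounded by Lemma~\ref{irr}, and Lemma~\ref{pump} applies.

In case (U), there is no damped part. Take $P_1=P_o$. Then $P_1\ne0$, and
\begin{equation}\label{have}
P_1A_1+A_1^TP_1\le0,\qquad P_1\beta_1=C_1^TM^T,\qquad
\sum\Delta u^TMy\ge0\ \text{ on controller cycles.}
\end{equation}

In case (N), we have
\[
MK_\nu=\nu MC_o\Pi_\nu\beta_o=\nu\beta_o^TP_o\Pi_\nu\beta_o ,
\]
which is Hermitian because $P_o$ commutes with $\Pi_\nu$. Hence $M=\mu I$. At
the frequency in part 2) of Lemma~\ref{pump}, this matrix is positive
semidefinite, and it is nonzero by controllability. Since $K_\nu\ge0$, we get
$\mu>0$, and we rescale $(M,P_o)$ so that $M=I$. Let $P_1$ be the matrix given
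by Lemma~\ref{nil} for $G$. Then
\[
G_d(0)=C_1P_1^{-1}C_1^T-\beta_o^TP_o\beta_o
\]
is symmetric. Subdivide the steps of a controller cycle more and more finely.
The sum $\sum\Delta u^Ty$ does not change, while $\sum\Delta u^TG_d(0)u$ tends
to $\oint du^TG_d(0)u=0$. So \eqref{have} holds in this case too, with $M=I$.

In both cases, take $P_2$ from Lemma~\ref{stor} and define $V(x)=x^TQx$ by
\eqref{V}. A controller step leaves $y$ fixed, so it does not increase $V$. A
plant step does not increase $V$ either, because $V-e_1^TP_1e_1$ depends only
on $x_2$. Differentiating gives \eqref{common}. Adding the two inequalities
gives $Q\Ab+\Ab^TQ\le0$, and hence $Q\ge0$ because $\Ab$ is Hurwitz. As
$Q\ne0$, part 2) of Lemma~\ref{lyap} gives (a), with $M=I$ in case (N).
\end{proof}

The destabilizing rate may have to vary over a wide range, as an exponentially
stable loop tolerates small changes of rate. On the other hand, the instability
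is robust. By continuity of the monodromy matrix, the same periodic rate
destabilizes the loop after sufficiently small damping is added to the plant.

Next we treat the digital loop.

\begin{theorem}\label{digital}
Assume that all poles of $G$ lie on the imaginary axis, $G$ is nonresonant and
$(G,H)$ is irreducible. Assume that the digital loop is exponentially stable
for some constant sampling period. Then the following are equivalent.
\begin{enumerate}
\item[(a)] $A_1$ and $A_2$ are nonsingular, \eqref{dc} holds, and \eqref{lmi}
has a solution with $M$ nonsingular, $P_1,P_2>0$ and
\begin{equation}\label{zoh}
(I+A_2)^TP_2(I+A_2)\le P_2 .
\end{equation}
\item[(b)] There is a constant $c$ such that $|x(t)|\le c|x(0)|$ for all
sampling sequences, all solutions and all $t\ge0$.
\item[(c)] No periodic sequence of positive sampling intervals gives an
exponentially growing solution.
\end{enumerate}
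\end{theorem}

The conditions on $P_2$ are those of \citet[Theorem~3]{SPV23} for
$(I+A_2,B_2M^{-1},C_2)$ to be discrete-time NI, and the proof of
(a)$\Rightarrow$(b) is essentially their Lyapunov argument. The new part is
necessity.

\begin{proof}
Suppose \eqref{lmi} holds. The jump \eqref{dloop} fixes $x_1$ and maps $e_2$ to
$(I+A_2)e_2$. Since $V-e_2^TP_2e_2$ depends only on $x_1$, condition
\eqref{zoh} holds if and only if no jump increases $V$. With
Lemma~\ref{lyap}, this gives (a)$\Rightarrow$(b). Clearly
(b)$\Rightarrow$(c).

Assume (c). By hypothesis, $\Phi_0=(I+E_2\Ab)e^{hE_1\Ab}$ has spectral radius
less than one for some $h>0$. It fixes $\ker\Ab$, so $\det\Ab\ne0$. A plant
step has spectral radius one. Any other element of $\mathcal S$ is, after a
cyclic permutation of its factors, a limit of monodromy matrices of periodic
sampling sequences, and so has spectral radius at most one. Thus $\mathcal S$
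is bounded by Lemma~\ref{irr}.

As in case (U) above, Lemmas~\ref{pump} and~\ref{stor} give a nonzero form
$V=x^TQx$ that no step increases. Then $V(x)\ge\lim_nV(\Phi_0^nx)=0$, so
$Q\ge0$. The plant steps give \eqref{common} for $i=1$, and the controller step
gives
\[
QE_2\Ab+\Ab^TE_2Q\le-\Ab^TE_2QE_2\Ab\le0 .
\]
Lemma~\ref{lyap} now yields \eqref{lmi} and \eqref{dc}, and the first paragraph
yields \eqref{zoh}.
\end{proof}

Arbitrary rates may stop both clocks, so Theorem~\ref{main} concerns
boundedness. Convergence follows from the usual strictness assumption when the
rates stay in a compact positive interval.

\begin{theorem}\label{conv}
Let $G$ be NI and $H$ be SNI, and let \eqref{dc} hold. For each $\kappa\ge1$
there are $c,\alpha>0$ such that $|x(t)|\le ce^{-\alpha t}|x(0)|$, $t\ge0$, for
every solution of \eqref{loop} with rates in $[1/\kappa,\kappa]$.
\end{theorem}

\begin{proof}
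Take $V$ from Lemma~\ref{lyap} with $M=I$. If the conclusion fails, then for
each $n$ there is a solution on $[-n,n]$ with $V(x(-n))=1$ and
$V(x(n))\ge1-1/n$. By weak-$*$ compactness of the rates and the
Arzel\`a--Ascoli theorem, there is a solution on $\R$, with rates in
$[1/\kappa,\kappa]$, along which $V\equiv1$. Change time so that $a_2=1$, and
put $W=P_2A_2+A_2^TP_2$. By \eqref{Vdot}, the bounded function $(x_2,y)$
satisfies
\[
\dot x_2=A_2x_2+B_2y,\qquad W(x_2-\beta_2y)=0 .
\]
Let $(\hat x,\hat y)e^{j\omega t}$ solve these equations with real
$\omega\ne0$, and put $\hat e=\hat x-\beta_2\hat y$. Then
$A_2\hat e=j\omega\hat x$, and
\[
0=\hat e^*W\hat e=2\Re(j\omega\,\hat e^*P_2\hat x)
=-\omega\,\hat y^*j\bigl(H(j\omega)-H(j\omega)^*\bigr)\hat y .
\]
Hence $\hat y=0$ and $\hat x=0$. The symbol of the equations thus has full
column rank for $\omega\ne0$, so the distributional Fourier transform of
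$(x_2,y)$ is supported at the origin. Being a bounded polynomial, $(x_2,y)$ is
constant, and so $e_2=0$. Now $u$ is constant, $\dot e_1=a_1A_1e_1$, and
$C_1e_1$ is constant. Observability gives $A_1e_1=0$, so $e_1=0$. The gradient
of $V$, which is $(2P_1e_1,2P_2e_2)$, therefore vanishes. This contradicts
$V=1$.
\end{proof}

For scalar systems the side conditions of Theorem~\ref{main} disappear. We
call the loop \emph{clock-independently stable} if it satisfies statement (c)
of that theorem.

\begin{cor}\label{siso}
Let $m=1$, let $G$ and $H$ be nonzero, and let $\Ab$ be Hurwitz.
\begin{enumerate}
\item[1)] If all poles of $G$ lie on the imaginary axis, the loop is
clock-independently stable if and only if $G(0)H(0)<1$ and either $G,H$ are
both NI or $-G,-H$ are both NI.
\item[2)] If $G$ is NI and has a pole on the imaginary axis, the loop is
clock-independently stable if and only if $H$ is NI and $G(0)H(0)<1$.
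\end{enumerate}
In contrast, every scalar NI plant without poles on the imaginary axis has a
controller that is not NI and gives an internally stable, clock-independently
stable loop.
\end{cor}

\begin{proof}
If $G$ has a pole at the origin, neither $G$ nor $-G$ is NI, and the plant
steps are unbounded by the first paragraph of the proof of Lemma~\ref{pump}.
Otherwise $G$ is nonresonant in 1) and 2), and Theorem~\ref{main} applies.

For the last statement, let $g$ be the impulse response of $G$, and take
$H(s)=-\varepsilon/(s+1)$ with $\varepsilon>0$ and $\varepsilon\|g\|_{L^1}<1$.
Peak-to-peak gain bounds are unaffected by a change of clock. The small gain
argument in the supremum norm therefore gives both kinds of stability. This is
the mechanism familiar from asynchronous iterations \citep{CM69}.
\end{proof}

We finish with two examples. The first shows that constant rates would not be
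enough in Theorem~\ref{main}.

\begin{example}
Let $G(s)=\frac1{s^2+1}+\frac1{s+1}$, which is NI, and
$H(s)=\frac{4s+1}{4(s+1)^3}$. Then
\[
G(j\omega)=\frac2{1-\omega^4}-\frac{j\omega}{1+\omega^2},\qquad
\frac1{H(j\nu)}=\frac{4(1+9\nu^2-4\nu^4)-4j\nu(1-11\nu^2)}{1+16\nu^2}.
\]
So $H$ is not NI, because $\Im H(j\nu)>0$ for $0<\nu<1/\sqrt{11}$. Suppose the
two displayed quantities are equal for some $\omega,\nu>0$. The imaginary parts
force $\nu^2<1/11$. The common real part then exceeds $32/15$, so
$1/2<\omega<1$ and $\Im G(j\omega)<-2/5$. However,
\[
\frac{4\nu(1-11\nu^2)}{1+16\nu^2}\le\frac{4\nu}{1+27\nu^2}
\le\frac2{\sqrt{27}}<\frac25 ,
\]
which is a contradiction. Moreover, $G(0)H(0)=1/2$ and $H$ has no imaginary
zeros. Hence no constant positive rates give a closed-loop pole on the
imaginary axis. At unit rates the characteristic polynomial is proportional to
$4s^6+16s^5+28s^4+28s^3+23s^2+7s+2$, which is Hurwitz by the Routh test. By
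continuity, the loop is exponentially stable for all constant positive rates.
By Theorem~\ref{main}, a smooth periodic rate nevertheless makes it
exponentially unstable.
\end{example}

The second example shows that nonresonance cannot be omitted when $m=2$.

\begin{example}
Let $J=\left[\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right]$ and
$S=\diag(1,2)$, and let $\delta\ge0$ be small. The plant is $\dot y=J(y-u)$,
which satisfies (U) but has only one frequency. The controller has state
$(u,\psi)\in\R^4$ and is given by
\[
\dot u=S\psi-d,\qquad\dot\psi=(J+\delta I)\psi-Sd,\qquad d=u-y/2 .
\]
Both realizations are minimal. The pair is irreducible, since
$G(s)=(I-sJ)/(s^2+1)$ and $H(0)=I/2$.

For positive rates, change time so that $a_2=1$. Put $\rho=|y-u|^2+|u|^2$ and
$U=\rho+2|\psi|^2$. For every $a_1$ we have
\[
\dot\rho=4d^T\dot u,\qquad\dot U=4\delta|\psi|^2-4|d|^2 .
\]
We claim that $\|\psi\|\le c\|d\|$ in $L^2(0,1)$, with $c$ independent of the
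solution, of $a_1$ and of small $\delta$. Otherwise there is a sequence with
$\delta\to0$, $\|\psi\|=1$ and $\|d\|\to0$. Along a subsequence, $\psi$ tends
uniformly to $e^{Jt}\psi_0\ne0$, and $u-u(0)$ tends uniformly to an arc
$\tilde u$ of a noncircular ellipse. Also $\rho-\rho(0)\to0$ uniformly. Divide
the identity $\rho=2|u|^2-4u^Td+4|d|^2$ by $1+|u(0)|$, and pass to a
subsequential limit in $L^1$ modulo constants. We find that
$\alpha|\tilde u|^2+2w^T\tilde u$ is constant, for some $\alpha\ge0$ and $w$
with $\alpha+|w|=1$. So the arc lies on a circle or a line, which is false.
This proves the claim.

For small $\delta$, it follows that $U(t+1)\le U(t)$, while
$\dot U\le2\delta U$. All solutions are thus bounded, and statement (d) of
Theorem~\ref{main} holds. For $\delta=0$ and unit rates, $d\equiv0$ forces
$\psi=0$ and then $y=u=0$. So $\Ab$ is Hurwitz by LaSalle's principle, and it
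remains so for small $\delta>0$.

However, statement (a) fails for small $\delta>0$. Here $\beta_1=C_1=I$ and
$A_1=J$, so \eqref{lmi} forces $M=P_1=\mu I$ with $\mu>0$, and $H$ would be NI.
This would give $\oint y^Tdu\ge0$ on periodic trajectories of the controller.
But $\psi=e^{Jt}\psi_0\ne0$ and $d=\delta S^{-1}\psi$ define a periodic
trajectory with
\[
\oint y^Tdu=2\int_0^{2\pi}\bigl(|d|^2-\delta|\psi|^2\bigr)dt<0 .
\]
\end{example}

We do not claim that Definition~\ref{nonres} is the weakest possible hypothesis
for $m>1$.

\end{document}
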